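# Learning the Fewest String Transformations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given pairs of matching strings, Occam's razor asks for the smallest set of transformations, such as `Mt` → `Mount`, that accounts for every token. This criterion was proposed for record matching and then replaced by a budgeted variant. We ask how closely it can be met in polynomial time when each string has at most $\ell$ tokens, for fixed $\ell$. For single-token rules we give a one-pass algorithm with ratio $\lfloor(\ell+1)^2/4\rfloor$. This ratio is optimal under the Unique Games Conjecture and P ≠ NP, and optimal up to an additive 1 under P ≠ NP alone. For rules with up to $L\le\ell$ tokens on each side, the best ratio is $\Theta(\ell^2L)$ unless P = NP, and hence $\Theta(\ell^3)$ for unrestricted rules. The lower bounds need no prior rules and no repeated tokens.

## 1. INTRODUCTION

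Records that describe the same entity often spell its parts differently, and a few examples can reveal the correspondence. In Figure 1, let identical tokens match for free. The first pair alone is explained equally well by `Mt` → `Mount`, `Rd` → `Road` and by `Mt` → `Road`, `Rd` → `Mount`. Over all three pairs, the first reading needs four single-token rules and the second needs six.

| Left | Right |
|---|---|
| 12 Mt Vernon Rd | 12 Mount Vernon Road |
| 7 Mt Hope Ln | 7 Mount Hope Lane |
| 3 Ft Dix Rd | 3 Fort Dix Road |

**Figure 1: Three matching addresses**

Arasu, Chaudhuri and Kaushik [2] base their approach to learning transformations on this preference for small explanations. They first ask for the smallest rule collection that completely aligns all examples. Because some tokens have no counterpart, they then switch to maximizing the number of tokens covered by $k$ rules. For that objective they give a greedy $\frac12(1-e^{-2})$-approximation, assuming single-token rules and no prior rules.

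To our knowledge, the approximability of the first formulation has not been studied. One might expect to repeat the budgeted algorithm and lose a logarithmic factor, as for set cover. This fails already for strings of two tokens (Example 1). The closest problem with known bounds concerns single strings rather than pairs, and its known hardness factor in terms of string length is linear [10]. Section 7 discusses further related work.

### Overview and Contributions

Records are short and examples are plentiful, so we fix the string length $\ell$ and let the number of examples grow.

- **Single-token rules.** We allow up to $d<\ell$ uncovered tokens in each string, which accommodates tokens without a counterpart. We achieve ratio $r=\lfloor(\ell+d+1)^2/4\rfloor$ (Theorem 1). For $\ell\ge2$, every smaller ratio is NP-hard under the Unique Games Conjecture, and every ratio below $r-1$ is NP-hard without it (Theorem 4). For complete alignments of 5 and 10 tokens, $r$ is 9 and 30.
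- **Longer rules.** With up to $L\le\ell$ tokens on each side of a rule, we achieve ratio $\min(4\ell^2L,2\ell^3)$ for complete alignments (Theorem 2). For large $\ell$, some ratio $\Omega(\ell^2L)$ is NP-hard (Theorem 5).

The algorithms are simple, and the main work is to show that they cannot be improved. There are two obstacles. First, the candidate rules of an example are built from only $2\ell$ tokens, so a reduction cannot choose them independently. Section 4 overcomes this with a pseudorandom coloring of token pairs. Second, every substring of a frequent string is frequent, so nested candidates appear to be interchangeable. Section 6 forces a solution to distinguish quadratically many substrings of one block.

A proof of the Unique Games Conjecture has recently been announced [19]. We keep it as an explicit hypothesis in the one theorem that uses it.

## 2. PRELIMINARIES

### 2.1 Minimum Rule Learning Problem

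We follow the terminology of [2]. A string is a nonempty sequence of tokens, and $X[i,j]$ is the substring from position $i$ to position $j$. A *rule* $x\to y$ is a pair of strings, and its *length* is $\max(|x|,|y|)$. Rules of length 1 are *unit rules* and the others are *multi-rules*. We write $[n]=\{1,\dots,n\}$.

DEFINITION 1. *An* application *of $x\to y$ to an example $\langle X,Y\rangle$ covers one occurrence of $x$ in $X$ and one occurrence of $y$ in $Y$. An* alignment *is a set of applications that cover disjoint positions, with no constraint on their order. It is* complete *if it covers all positions of both strings.* □

**Problem MinRules$(\ell,L)$:** We are given $N$ examples whose strings have at most $\ell$ tokens, and a *prior* collection $\mathcal R_p$. Find a smallest collection $\mathcal R$ such that every example has a complete alignment using $\mathcal R_p\cup\mathcal R$. All rules have length at most $L$.

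**Problem MinUnit$(\ell,d)$:** This is the case $L=1$, except that each alignment may leave up to $d$ tokens of each string uncovered.

We assume that a solution exists and write OPT for the smallest size.

EXAMPLE 1. *Take the $N=n^2$ examples $\langle a\,x_i,\ b\,y_j\rangle$, $i,j\in[n]$, with unit rules and $n\ge2$. The greedy algorithm of [2] first picks $a\to b$. Run until all tokens are covered, it then picks all $n^2$ rules $x_i\to y_j$. The $2n$ rules $a\to y_j$ and $x_i\to b$ suffice, so its ratio exceeds $\sqrt N/2$.* □

An instance is *plain* if $\mathcal R_p=\emptyset$, no string repeats a token, and no token appears in both a left and a right string. Identity rules never apply to a plain instance. Our lower bounds therefore also hold when all identity rules are given for free.

### 2.2 Hypergraphs

An *$r$-ary hypergraph* on $V$ is a set of $r$-tuples over $V$, called edges. Entries of an edge may repeat. A *cover* is a subset of $V$ that meets every edge, and an *independent set* is one that contains no edge. The *density* of a subset is its size relative to the whole set.

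DEFINITION 2. *A hypergraph is* $(\varepsilon,\beta)$-rich *if there is a distribution on its edges such that every vertex set of density at least $\varepsilon$ contains a random edge with probability at least $\beta$.* □

OBSERVATION 1. *A hypergraph with at most $\Delta|V|$ edges and no independent set of density above $\varepsilon/2$ is $(\varepsilon,\varepsilon/(2\Delta))$-rich.*

Indeed, a set of density at least $\varepsilon$ must contain at least $\varepsilon|V|/2$ edges. Otherwise, deleting one vertex from each would leave too large an independent set.

## 3. RULE LEARNING ALGORITHMS

Both algorithms read the examples once. When an example is not yet explained, they add a set of new rules that a near-optimal solution must intersect. This is the classical approach to covering problems [4]. In running times, a dictionary operation counts as one step.

For unit rules, let $G$ be the bipartite graph that joins position $i$ of $X$ to position $j$ of $Y$ whenever $X[i]\to Y[j]$ is in the current $\mathcal R_p\cup\mathcal R$. Alignments are matchings of $G$ [2].

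```
1. R = {}
2. For each example <X,Y>
3.     m = max(|X|,|Y|) - d
4.     While G has no matching of size m
5.         Find a vertex cover of G with exactly m-1 positions
6.         S, T = the positions of X, Y outside the cover
7.         Add X[i] -> Y[j] to R for all i in S, j in T
8. Output R
```
**Figure 2: Algorithm for unit rules**

THEOREM 1. *The algorithm of Figure 2 returns a solution of MinUnit$(\ell,d)$ with at most $\lfloor(\ell+d+1)^2/4\rfloor\cdot\mathrm{OPT}$ rules in $N\cdot\mathrm{poly}(\ell)$ steps.*

**Proof:** König's theorem gives a vertex cover of size at most $m-1$, which we pad in Step 5. Then
$$|S|+|T|=\min(|X|,|Y|)+d+1\le\ell+d+1,$$
so Step 7 adds at most $\lfloor(\ell+d+1)^2/4\rfloor$ rules. None of them was in $\mathcal R_p\cup\mathcal R$, since $G$ has no edge in $S\times T$.

An optimal solution $\mathcal R^*$, together with $\mathcal R_p$, provides a matching of size $m$. One of its edges avoids the $m-1$ positions of the cover. Thus every execution of Step 7 adds a new member of $\mathcal R^*$, and there are at most OPT executions. Each also adds an edge to $G$, so there are at most $\ell^2$ per example. □

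Call $x\to y$ a *star rule* if $|x|=1$ or $|y|=1$.

```
1. R = {}
2. For each example <X,Y>
3.     If R_p and R together give no complete alignment of <X,Y>
4.         Add to R all star rules of length <= L that apply to <X,Y>
5. Output R
```
**Figure 3: Algorithm for arbitrary rules**

THEOREM 2. *The algorithm of Figure 3 returns a solution of MinRules$(\ell,L)$ with at most $\min(4\ell^2L,2\ell^3)\cdot\mathrm{OPT}$ rules in $N\cdot2^\ell\,\mathrm{poly}(\ell)$ steps.*

**Proof:** In an optimal solution, replace each rule with $|x|,|y|\ge2$ by the two rules
$$x[1]\to y[1,|y|-1]\qquad\text{and}\qquad x[2,|x|]\to y[|y|].$$
This gives a solution $\mathcal R^\circ$ of at most $2\,\mathrm{OPT}$ star rules.

Step 4 adds every rule of $\mathcal R^\circ$ that applies to the example, so the example becomes aligned. At least one of these rules is new, so Step 4 runs at most $2\,\mathrm{OPT}$ times. Each time it adds at most $2\ell^2L$ rules, and also at most $2\ell\binom{\ell+1}2-\ell^2=\ell^3$ rules. Step 3 is a dynamic program whose states are a prefix of $X$ and a set of positions of $Y$. □

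## 4. FROM HYPERGRAPHS TO PAIRS OF TOKENS

To match Theorem 1, we want the rules in a rectangle $S\times T$ to behave like the vertices of an arbitrary hyperedge. We represent each vertex by many token pairs. The danger is that a solution treats different representatives of one vertex differently. This section shows that doing so does not help.

Fix $s,t\ge1$, put $r=st$, and view $r$-tuples as $s\times t$ arrays. A *grid* over a set $U$ consists of distinct $u_1,\dots,u_s\in U$ and distinct $w_1,\dots,w_t\in U$. It *lies in* $Q\subseteq U\times U$ if every $(u_i,w_j)$ is in $Q$. Its *pattern* under a coloring $\chi:U\times U\to V$ is the array $(\chi(u_i,w_j))_{i,j}$.

LEMMA 1. *Given a set $V$ of size $v$, one can construct in time $v^{O(1)}$ a set $U$ with $|U|\ge v$ and a coloring $\chi:U\times U\to V$ with the following properties as $v\to\infty$.*

1. *Every color class has density $(1+o(1))/v$.*
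2. *Fix $\delta\in(0,1)$ and $\beta>0$, and let $\varepsilon=(\delta/2)^r/3$. If $v$ is large enough, then for every $(\varepsilon,\beta)$-rich $r$-ary hypergraph $H$ on $V$ and every $Q\subseteq U\times U$ of density at least $\delta$, some grid lying in $Q$ has an edge of $H$ as its pattern.*

We use the sparse regularity and counting lemmas of Conlon, Fox and Zhao, specialized to $K_{s,t}$. Expectations are over independent uniform $u_i,w_j\in U$.

THEOREM 3 ([5], Lemma 2.15 and Theorems 2.16, 2.17). *For each $v$, let $\mathcal N$ be a family of nonnegative functions on a finite set $U\times U$. Suppose that, as $v\to\infty$,*
$$\mathbb E\prod_{(i,j)\in P}\nu_{ij}(u_i,w_j)=1+o(1)\tag{1}$$
*uniformly over $P\subseteq[2s]\times[2t]$ and $\nu_{ij}\in\mathcal N$. Fix $\eta>0$ and let $v$ be large enough. Then every function $g$ with $0\le g\le\nu$ for some $\nu\in\mathcal N$ can be assigned a model $\tilde g:U\times U\to[0,1]$ so that $|\mathbb Eg-\mathbb E\tilde g|\le\eta$ and, for any $st$ such functions $g_{ij}$,*
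$$\Big|\,\mathbb E\prod_{i\le s,\,j\le t}g_{ij}(u_i,w_j)-\mathbb E\prod_{i\le s,\,j\le t}\tilde g_{ij}(u_i,w_j)\Big|\le\eta.\tag{2}$$

**Proof of Lemma 1:** Choose a prime $p\in[v^2,2v^2]$ and a map $\phi:\mathbb F_p\to V$ whose fibers differ in size by at most one. Let
$$U=\mathbb F_p^{\,2r+2s+1},\qquad \chi(u,w)=\phi(u\cdot w),\qquad \nu_\gamma=v\cdot\mathbf 1[\chi=\gamma]\quad(\gamma\in V).$$

We check (1) for $\mathcal N=\{\nu_\gamma\}$. The vectors $u_1,\dots,u_{2s}$ are linearly dependent with probability at most $p^{2s}/|U|=p^{-2r-1}$. The product in (1) is at most $v^{4r}\le p^{2r}$, so this event contributes at most $1/p$. Given linearly independent $u_i$, the values $u_i\cdot w_j$ are independent and uniform, and each factor has mean $1+O(1/v)$. This proves (1). The case $|P|=1$ is part 1.

For part 2, let $g_\gamma=\nu_\gamma\mathbf 1_Q$ and take models with $\eta=\min(\delta/2,\beta\varepsilon^{r+1}/2)$. The average of $\mathbb Eg_\gamma$ over $\gamma$ is the density of $Q$. Hence the average of $\mathbb E\tilde g_\gamma$ is at least $\delta/2$.

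For any $f\ge0$, two applications of Jensen's inequality give
$$\mathbb E\prod_{i,j}f(u_i,w_j)\ \ge\ \Big(\mathbb E_w\big(\mathbb E_uf(u,w)\big)^s\Big)^t\ \ge\ (\mathbb Ef)^r.$$
A third application gives
$$\frac1v\sum_\gamma\mathbb E\prod_{i,j}\tilde g_\gamma(u_i,w_j)\ \ge\ (\delta/2)^r=3\varepsilon.\tag{3}$$

Consider the random set
$$I=\{\gamma\in V:\ \tilde g_\gamma(u_i,w_j)\ge\varepsilon\text{ for all }i\in[s],\,j\in[t]\}.$$
The product in (3) is at most 1 for $\gamma\in I$ and at most $\varepsilon$ otherwise. So $I$ has expected density at least $2\varepsilon$, and it has density at least $\varepsilon$ with probability at least $\varepsilon$.

By richness, an independently drawn edge $(\gamma_{ij})$ lies inside $I$ with probability at least $\beta\varepsilon$. When it does, $\prod_{i,j}\tilde g_{\gamma_{ij}}(u_i,w_j)\ge\varepsilon^r$. Therefore some fixed edge satisfies $\mathbb E\prod_{i,j}\tilde g_{\gamma_{ij}}(u_i,w_j)\ge\beta\varepsilon^{r+1}$. By (2),
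$$\mathbb E\prod_{i,j}g_{\gamma_{ij}}(u_i,w_j)\ \ge\ \beta\varepsilon^{r+1}/2.$$
Tuples that repeat some $u_i$ or some $w_j$ contribute at most $(s^2+t^2)v^r/|U|=o(1)$. So the product is positive on some grid. That grid lies in $Q$ and has pattern $(\gamma_{ij})$. □

## 5. HARDNESS FOR UNIT RULES

THEOREM 4. *Fix $\ell\ge2$ and $0\le d<\ell$, and let $r=\lfloor(\ell+d+1)^2/4\rfloor$. Even on plain instances, MinUnit$(\ell,d)$ is NP-hard to approximate*

1. *within any constant less than $r-1$, if $r\ge3$;*
2. *within any constant less than $r$, if the Unique Games Conjecture holds.*

We start from the known hardness of hypergraph vertex cover [3, 7, 14], in a form that provides richness.

LEMMA 2. *Let $\alpha=1/(r-1)$ with $r\ge3$, or assume the Unique Games Conjecture and let $\alpha=1/r$ with $r\ge2$. For all small $\zeta,\varepsilon>0$ there is $\beta>0$ such that it is NP-hard to distinguish $r$-ary hypergraphs with a cover of density at most $\alpha+\zeta$ from $(\varepsilon,\beta)$-rich ones.*

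**Proof:** For $r\ge3$ and any $\eta>0$, it is NP-hard to tell whether the smallest cover has density at most $(1+\eta)/(r-1)$ or at least $1-\eta$. This holds even when degrees are bounded in terms of $r$ and $\eta$ ([7]; see [9, Theorem 5]). Observation 1 now gives the first case.

The second case is a standard long-code reduction, which we include to verify richness. We use the following equivalent form of the conjecture [14, 3]. An instance is a biregular bipartite graph on $C\cup Z$ with a permutation $\pi_{cz}$ of $[k]$ on each edge. An assignment $\sigma$ satisfies $cz$ if $\pi_{cz}(\sigma(c))=\sigma(z)$. For every $\eta>0$ there is a $k$ for which these cases are NP-hard to distinguish:

- Some $\sigma$ satisfies all edges at a set $C'\subseteq C$ of density at least $1-\eta$.
- No assignment satisfies an $\eta$ fraction of the edges.

Choose a rational $\kappa\in(0,\zeta/2)$, a finite set $\Omega$, and $A\subset\Omega$ of density $\frac1r+(1-\frac1r)\kappa$. Define a distribution $\mu$ on $\Omega^r$ as follows. Mark one uniformly random coordinate, and mark each other coordinate independently with probability $\kappa$. Draw marked coordinates uniformly from $A$ and the others uniformly from $\Omega\setminus A$.

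The marginals of $\mu$ are uniform, and its support consists of all tuples with an entry in $A$. For any split of the coordinates into two groups, the bipartite support graph is connected, because an all-$A$ tuple on either side is adjacent to everything.

For such a distribution, Mossel [17, Theorem 1.14, Lemmas 2.9 and 6.2] proves the following. There are $\beta_0,\tau,\theta>0$, depending only on $\mu$ and $\varepsilon$, such that $\mathbb E_{\mu^k}\prod_{j\le r}f(x^j)\ge\beta_0$ whenever $f:\Omega^k\to[0,1]$ has mean at least $\varepsilon/2$ and all noisy influences $\mathrm{Inf}_i(T_{1-\theta}f)$ are at most $\tau$. Here $T_{1-\theta}$ resamples each coordinate with probability $\theta$, and $\mathrm{Inf}_i$ is the expected variance along coordinate $i$. Noisy influences are convex in $f$, are at most 1, and sum to at most $1/\theta$.

Let $V=C\times\Omega^k$. To draw an edge, pick a uniform $z\in Z$, independent neighbors $c_1,\dots,c_r$ of $z$, and $(x^1,\dots,x^r)\sim\mu^k$. The edge is $((c_j,x^j\circ\pi_{c_jz}))_{j\le r}$. Take $\eta<\min(\zeta/2,\varepsilon\theta\tau^2/16)$.

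In the first case, $\{(c,x):c\notin C'\text{ or }x_{\sigma(c)}\in A\}$ is a cover of density at most $1/r+\zeta$.

In the second case, let $I\subseteq V$ have density at least $\varepsilon$. Put $f_c(x)=\mathbf 1[(c,x)\in I]$ and $f_z(x)=\mathbb E_{c\sim z}f_c(x\circ\pi_{cz})$. At least an $\varepsilon/2$ fraction of the $f_z$ have mean at least $\varepsilon/2$.

Suppose that an $\varepsilon/4$ fraction of the $f_z$ have a coordinate $i$ of noisy influence above $\tau$, and assign this $i$ to $z$. By convexity, for at least a $\tau/2$ fraction of the neighbors $c$ of such a $z$, the coordinate $\pi_{cz}^{-1}(i)$ has noisy influence at least $\tau/2$ on $f_c$. Each $f_c$ has at most $2/(\theta\tau)$ such coordinates. Assigning a random one to $c$ satisfies an expected fraction of at least $\varepsilon\theta\tau^2/16>\eta$ of the edges, a contradiction.

Hence Mossel's bound applies to at least an $\varepsilon/4$ fraction of the $f_z$. A random edge lies in $I$ with probability $\mathbb E_z\mathbb E\prod_jf_z(x^j)\ge\varepsilon\beta_0/4$. □

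Here and in Lemma 3 we may assume that $V$ is larger than any given constant, by starting from disjoint copies of the source instance.

**Proof of Theorem 4:** Let $s=\lfloor(\ell+d+1)/2\rfloor$ and $t=\lceil(\ell+d+1)/2\rceil$. Then $st=r$ and $s,t\le\ell$. Fix small $\delta,\zeta>0$ and take $\varepsilon$ as in Lemma 1. Given $H$ from Lemma 2, construct $U$ and $\chi$, and let $n=|U|$.

We use one copy of $U$ as left tokens and a disjoint copy as right tokens. There are also $2\ell-s-t$ padding tokens $a_i,b_j$. For each grid whose pattern is an edge of $H$, create the example
$$\langle\,u_1\cdots u_s\,a_1\cdots a_{\ell-s},\ \ w_1\cdots w_t\,b_1\cdots b_{\ell-t}\,\rangle.$$
This instance is plain and has polynomial size.

Suppose $H$ has a cover of density at most $\alpha+\zeta$. Take every rule $u\to w$ whose color is in the cover, and the at most $2\ell n$ rules $a_i\to w$ and $u\to b_j$. In each example some $u_i\to w_j$ is available. Since $\ell-s\le t-1$ and $\ell-t\le s-1$, all padding tokens can be matched to other tokens of the grid. The matching has size $1+2\ell-s-t=\ell-d$. Hence $\mathrm{OPT}\le(\alpha+\zeta+o(1))n^2$.

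Suppose $H$ is rich and $|\mathcal R|\le(1-\delta)n^2$. Apply Lemma 1 to $Q=\{(u,w):(u\to w)\notin\mathcal R\}$. It yields an example in which no $u_i\to w_j$ is available. Every application to this example uses a padding token, so an alignment has at most $2\ell-s-t=\ell-d-1$ applications. Hence $\mathrm{OPT}>(1-\delta)n^2$.

The ratio of the two bounds can be made arbitrarily close to $1/\alpha$. □

## 6. HARDNESS FOR MULTI-RULES

THEOREM 5. *There are absolute constants $c_0>0$ and $\ell_0$ such that, for all fixed $\ell\ge\ell_0$ and $1\le L\le\ell$, MinRules$(\ell,L)$ is NP-hard to approximate within $c_0\ell^2L$, even on plain instances.*

Each example will have $s=\Theta(\ell)$ left tokens $u_i$ and $t=\Theta(\ell/L)$ right blocks of $\Theta(L)$ tokens. The grid contributes a factor of order $st$, as before. Choosing a substring of a block contributes a further factor of order $L^2$. We first set up a covering problem with this product structure. We then show how to simulate certain prior rules, and finally build the examples.

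### 6.1 Covers with Labels

Let $\Lambda$ be a set of $B$ labels. A *half* is a subset of $\Lambda$ of size $\lceil B/2\rceil$.

LEMMA 3. *Fix $B\ge1$, $r\ge8$ and a small $\varepsilon>0$. There is $\beta>0$ such that, given a set $V$ and an $r$-ary hypergraph $H_A$ on $V$ for each half $A$, it is NP-hard to distinguish these cases.*

- Yes: *One can give one label each to at most $8|V|/r$ vertices so that, for every $A$, every edge of $H_A$ has a vertex with a label in $A$.*
- No: *Every $H_A$ is $(\varepsilon,\beta)$-rich.*

**Proof:** We run the construction of Dinur, Guruswami and Khot [6] for all halves on a common vertex set. Let $h=\lfloor r/2\rfloor$, and let $\Omega\supseteq\Lambda$ have $(h-1)\lceil B/2\rceil$ elements. Put $p=1-1/(h-1)$. We use two known results.

First, since $p<1-1/h$, there is a $j_0$, independent of $k$, with the following property [7, Lemma 2.5]. Every family of subsets of $[k]$ whose $p$-biased measure is at least $\varepsilon/4$ has $h$ members, repetitions allowed, whose intersection has size less than $j_0$.

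Second, we use Label Cover [8, 20]. An instance is a biregular bipartite graph on $C\cup Z$ with a map $\pi_{cz}:[k]\to[k']$ on each edge, and $\sigma$ satisfies $cz$ if $\pi_{cz}(\sigma(c))=\sigma(z)$. For every $\eta>0$, it is NP-hard to tell whether all edges can be satisfied or less than an $\eta$ fraction can. The numbers $k,k'$ and the degrees depend only on $\eta$. Take $\eta=\varepsilon/(4j_0^2)$.

Let $V=C\times\Omega^k$. For $x^1,\dots,x^h\in\Omega^k$, define
$$J_A(x^1,\dots,x^h)=\{i\in[k]:\ x^1_i,\dots,x^h_i\notin A\}.$$
For neighbors $c,c'$ of some $z$, possibly equal, make
$$\big((c,x^1),\dots,(c,x^h),(c',y^1),\dots,(c',y^h)\big)$$
an edge of $H_A$ whenever $\pi_{cz}(J_A(x^1,\dots,x^h))$ and $\pi_{c'z}(J_A(y^1,\dots,y^h))$ are disjoint. If $r$ is odd, repeat the last entry. Each $H_A$ has $O(|V|)$ edges.

Suppose $\sigma$ satisfies all constraints. Give $(c,x)$ the label $x_{\sigma(c)}$ whenever this belongs to $\Lambda$. The labeled vertices have density $B/|\Omega|\le2/(h-1)\le8/r$. If a tuple as above has no label in $A$, then both projected sets contain $\sigma(z)$, so it is not an edge. This is the Yes case.

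Suppose some $H_A$ has an independent set $I$ of density above $\varepsilon/2$. Call $c$ *good* if $I$ contains at least an $\varepsilon/4$ fraction of $\{c\}\times\Omega^k$. At least an $\varepsilon/4$ fraction of $C$ is good. For uniform $x$, the set $\{i:x_i\notin A\}$ is $p$-biased. So for each good $c$ there are $(c,x^1),\dots,(c,x^h)\in I$ such that $J_c=J_A(x^1,\dots,x^h)$ has size less than $j_0$.

Since $I$ is independent, $\pi_{cz}(J_c)$ meets $\pi_{c'z}(J_{c'})$ for all good neighbors $c,c'$ of $z$. In particular $J_c\ne\emptyset$. Assign to each good $c$ a random element of $J_c$. For each $z$ with a good neighbor, fix one such neighbor $c'$ and assign to $z$ an independent random element of $\pi_{c'z}(J_{c'})$. Every edge at a good vertex is satisfied with probability at least $1/j_0^2$. So some assignment satisfies an $\eta$ fraction of the edges.

If no assignment does, there is no such $I$, and Observation 1 gives the No case. □

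### 6.2 Simulating Prior Rules

Give every token a *type* from a fixed finite set, and let $\mathcal F$ be a fixed family of sets of types. Call a rule *free* if a single member of $\mathcal F$ contains the types of all its tokens.

LEMMA 4. *Consider an instance of MinRules$(\ell,L)$ whose prior collection consists of all free rules of length at most $L$ that apply to some example. In polynomial time one can construct an integer $M\ge1$ and an instance without prior rules whose optimum $\mathrm{OPT}'$ satisfies*
$$M\cdot\mathrm{OPT}\le\mathrm{OPT}'\le M\cdot(\mathrm{OPT}+1).$$
*If the original instance is plain apart from its prior rules, the new one is plain.*

**Proof:** We distribute an index among the tokens as in the secret sharing scheme of Ito, Saito and Nishizeki [12]. Let $D=|\mathcal R_p|+1$, $\Xi=[D]^{\mathcal F}$ and $M=|\Xi|$. For $\xi\in\Xi$ and a token $a$, define the token
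$$a^\xi=\big(a,\ (\xi_F:\ F\in\mathcal F,\ \mathrm{type}(a)\notin F)\big).$$
Extend this notation to strings and rules. The new instance has the example $\langle X^\xi,Y^\xi\rangle$ for every original example and every $\xi$. Since $a^\xi$ determines $a$, the last claim holds.

The rule $\rho^\xi$ records $\xi_F$ exactly when some token of $\rho$ has its type outside $F$. Thus a free rule has at most $M/D$ distinct versions, and any other rule has exactly $M$.

Taking all versions of the prior rules and of an optimal solution gives the upper bound. Conversely, let $\mathcal R'$ solve the new instance. For each $\xi$, the non-free rules $\rho$ with $\rho^\xi\in\mathcal R'$ solve the original instance, so there are at least OPT of them. Distinct such pairs $(\rho,\xi)$ give distinct members of $\mathcal R'$. This gives the lower bound. □

### 6.3 Selecting a Substring

Every rule obtained by shortening a free rule is free. So we cannot prescribe a substring of a block merely by making the surrounding prefix and suffix free. We fix its endpoints with two markers and a counting argument instead.

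Let $m\ge1$ satisfy $4m+1\le L$, and let $\Lambda=[m]\times[m]$. Each $u\in U$ is a left token of type `key`. Each $w\in U$ has right tokens $(w,1),\dots,(w,4m-1)$, where $(w,i)$ has type $i$. These are the *main* tokens, and all other tokens are *auxiliary*. A rule is *pure* if it has only main tokens. For a label $(a,b)$, define the pure rule
$$\rho(u,w,(a,b))\ =\ u\to(w,2a)(w,2a+1)\cdots(w,2m+2b-2).$$
Distinct arguments give distinct rules.

The *gadget* for a grid and a half $A$ is the example whose strings list the items in Figure 4. Each item is followed by a separator, of type `lsep` on the left and `rsep` on the right. Three more separators end the right string, so that both strings have equally many. Auxiliary tokens are shown by their types, and every occurrence is a different token.

| Left items | Right items |
|---|---|
| the $s$ keys $u_1,\dots,u_s$ | $s-1$ items `ksink` |
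| $t+1$ items `fill` | for each $j\in[t]$, the *block* `guard` $(w_j,1)\cdots(w_j,4m-1)$ `guard` |
| for each $b\in[m]$, the *pair* `open`$_{A,b}$ `close`$_b$ | $m-1$ items `psink` |

**Figure 4: Items of the gadget**

The strings have lengths
$$|X|=2s+2t+3m+2,\qquad|Y|=t(4m+2)+2s+2m-1.\tag{4}$$
Figure 5 lists $\mathcal F$. There $A$ ranges over halves and $b$ over $[m]$.

| Kind | Set of types |
|---|---|
| F1 | `lsep`, `rsep` |
| F2 | `key`, `ksink` |
| F3 | `fill`, `guard`, $1,\dots,4m-1$ |
| F4 | `open`$_{A,b}$, `close`$_b$, `psink` |
| F5 | `open`$_{A,b}$, $2a-1$ (one set for each $a$ with $(a,b)\in A$) |
| F6 | `close`$_b$, $2m+2b-1$ |

**Figure 5: The sets that define free rules**

LEMMA 5. *Let $\mathcal P$ be any collection of pure rules. The gadget has a complete alignment using $\mathcal P$ and free rules of length at most $L$ if and only if $\mathcal P$ contains $\rho(u_i,w_j,\lambda)$ for some $i$, $j$ and $\lambda\in A$.*

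**Proof:** Suppose $\mathcal P$ contains such a rule with $\lambda=(a,b)$, and apply it. Match `open`$_{A,b}$ to $(w_j,2a-1)$ and `close`$_b$ to $(w_j,2m+2b-1)$. What remains of block $j$ is a prefix and a suffix, each containing a guard. Match these two pieces and the other $t-1$ blocks to the $t+1$ `fill` tokens. Match the other keys to the `ksink` tokens, the other pairs to the `psink` tokens, and the separators to each other. Every rule used has length at most $4m+1\le L$.

Conversely, consider a complete alignment. Separators occur only in applications of kind F1. So every other application lies within one left item and one right item.

Each `ksink` takes exactly one key, by F2. The remaining key must be covered by a pure rule. Hence there is exactly one pure application.

Each `psink` is covered by F4 and touches only one pair. So some pair $b$ is touched by no application of kind F4. Its first token is then matched by F5 to a token of type $2a-1$ with $(a,b)\in A$. Its second token is matched by F6 to a token of type $2m+2b-1$.

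Call a right token *marked* if it is covered by F5 or F6, and let $q\ge2$ be the number of marked tokens. They have odd types, so no two are adjacent, and none is at the end of a block. Removing them cuts the $t$ blocks into exactly $t+q$ nonempty runs.

These runs must be covered by the pure application and by applications of kind F3. There are at most $t+1$ of the latter, and every application stays within one run. Therefore $q=2$, and the pure application covers an entire run.

That run contains no guard, so it lies between the two marked tokens, in a single block. It consists of the tokens of types $2a,\dots,2m+2b-2$. The pure rule is thus $\rho(u_i,w_j,(a,b))$ for some $i$ and $j$. □

For $L\le4$ we use a *short gadget* with a single label $\lambda$ and $\rho(u,w,\lambda)=u\to(w,1)$. Its left items are the $s$ keys and $t-1$ `fill` tokens. Its right items are the $t$ tokens $(w_j,1)$ and $s-1$ `ksink` tokens. One separator follows each item, so both strings have length $2(s+t-1)$. The family $\mathcal F$ consists of F1, F2 and {`fill`, 1}.

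Lemma 5 holds for this gadget too. Some key must use a pure rule, and any one pure application extends to a complete alignment by free unit rules.

### 6.4 The Reduction

**Proof of Theorem 5:** Let $\ell\ge40$. If $L\ge5$, set
$$s=\lfloor\ell/5\rfloor,\qquad m=\min\big(\lfloor(L-1)/4\rfloor,\lfloor\ell/20\rfloor\big),\qquad t=\lfloor\ell/(12m)\rfloor,\qquad B=m^2.$$
By (4), $|X|\le\frac25\ell+\frac16\ell+\frac3{20}\ell+2\le\ell$ and $|Y|\le6tm+2s+2m\le\ell$. Also $s\ge\ell/6$, $tm\ge\ell/24$ and $m\ge L/40$. If $L\le4$, use the short gadget with $s=t=\lfloor\ell/4\rfloor$ and $B=1$. In both cases $r=st\ge8$ and
$$Br\ge\ell^2L/5760.\tag{5}$$

Let $\delta=2^{-B-1}$ and take $\varepsilon$ as in Lemma 1. Given hypergraphs $H_A$ from Lemma 3, construct $U$ and $\chi$, and let $n=|U|$. For every half $A$ and every grid whose pattern is an edge of $H_A$, create $Bn^2$ copies of the gadget. Each copy has its own auxiliary tokens. The prior collection consists of the applicable free rules of length at most $L$. The instance has polynomial size, and $\mathcal F$ depends only on $\ell$ and $L$.

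In the Yes case, take $\rho(u,w,\lambda)$ whenever the vertex $\chi(u,w)$ has label $\lambda$. By Lemma 5 this is a solution. By part 1 of Lemma 1,
$$\mathrm{OPT}\le(8/r+o(1))\,n^2.$$

In the No case, suppose a solution $\mathcal R$ has fewer than $Bn^2/4$ rules. Say that $(u,w)$ *owns* $\lambda$ if $\rho(u,w,\lambda)\in\mathcal R$. At least $n^2/2$ pairs own fewer than $B/2$ labels, and each such pair owns nothing in some half. There are at most $2^B$ halves. So for some half $A$, the set $Q$ of pairs that own nothing in $A$ has density at least $\delta$.

By Lemma 1, some grid lying in $Q$ has an edge of $H_A$ as its pattern. A rule with an auxiliary token applies to at most one of the $Bn^2$ copies of the corresponding gadget. So there is a copy to which only pure rules of $\mathcal R$ apply. By Lemma 5 that copy has no complete alignment, a contradiction. Hence $\mathrm{OPT}\ge Bn^2/4$.

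Lemma 4 turns the instance into a plain one, with a gap of $(1-o(1))Br/32$ between the two cases. The theorem follows from (5). □

## 7. RELATED WORK

Rules, alignments and the minimum formulation are due to Arasu, Chaudhuri and Kaushik [2]. Their learning results concern the budgeted formulation, which they prove NP-hard. Hardness is also known for selecting Horn rules [15] and for learning tree transformations [18]. Those models have no requirement that applications partition a pair of strings.

The closest string problem is Minimum Substring Cover, studied by Hermelin, Rawitz, Rizzi and Vialette [10]. It asks for a cheap dictionary into which each given string factors. They give local-ratio algorithms whose ratios are linear or quadratic in the string length, depending on the weights, and a hardness factor linear in that length. Our algorithms follow the same principle.

For unit rules, our problem is to buy few edges so that each of several bipartite graphs has a large matching. Robust assignment and matching augmentation [1, 11] have a similar goal under edge failures. Guruswami and Lee [9] prove hardness for hitting copies of a subgraph by vertices and point out that the edge version is less well understood. Lemma 1 addresses an edge version in which the copies of $K_{s,t}$ to be hit are listed in the input.

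Our reductions rest on the hardness of hypergraph vertex cover [3, 6, 7, 14] and on the counting lemma of [5]. Lemma 2 restates known hardness in the form we need. Testing labels against all halves is in the spirit of the set systems of Lund and Yannakakis [16]. Karthik and Minzer [13] recently proved unconditionally that every ratio below $r$ is NP-hard for weighted $r$-uniform vertex cover with $r\ge4$. A version of their result in the form of Lemma 2 would remove the conjecture from Theorem 4 for $r\ge4$. We have not checked that their instances have this form.

## 8. CONCLUSION

We asked how well the smallest explaining set of transformations can be approximated on strings of $\ell$ tokens. Assuming P ≠ NP, the best polynomial-time ratio is $\Theta(\ell^2L)$ for rules of length at most $L$. For unit rules it is $\lfloor(\ell+1)^2/4\rfloor$ up to an additive 1, and exactly this value if the Unique Games Conjecture also holds. One pass over the examples attains these ratios.

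These are worst-case results for fixed $\ell$, and the hard instances are very large. We have not determined the best ratio as a joint function of $\ell$ and $N$, or the leading constant for multi-rules. It is also open what happens when alignments must preserve token order, a restriction that our reductions do not respect.

## 9. REFERENCES

Result numbers refer to the arXiv versions where these are listed.

[1] D. Adjiashvili, V. Bindewald, and D. Michaels. Robust assignments via ear decompositions and randomized rounding. In *Proc. ICALP*, 2016.

[2] A. Arasu, S. Chaudhuri, and R. Kaushik. Learning string transformations from examples. *PVLDB*, 2(1), 2009.

[3] N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In *Proc. ICALP*, 2010.

[4] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms*, 2(2), 1981.

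[5] D. Conlon, J. Fox, and Y. Zhao. A relative Szemerédi theorem. *Geom. Funct. Anal.*, 25, 2015. arXiv:1305.5440.

[6] I. Dinur, V. Guruswami, and S. Khot. Vertex cover on $k$-uniform hypergraphs is hard to approximate within factor $(k-3-\varepsilon)$. ECCC TR02-027, 2002.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5), 2005. arXiv:cs/0304026.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

[9] V. Guruswami and E. Lee. Inapproximability of $H$-transversal/packing. arXiv:1506.06302, 2015.

[10] D. Hermelin, D. Rawitz, R. Rizzi, and S. Vialette. The minimum substring cover problem. *Information and Computation*, 206(11), 2008.

[11] F. Hommelsheim, M. Mühlenthaler, and O. Schaudt. How to secure matchings against edge failures. arXiv:1805.01299, 2018.

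[12] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *Proc. IEEE Globecom*, 1987.

[13] Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[14] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 74(3), 2008.

[15] P. G. Kolaitis, L. Popa, and K. Qian. Knowledge refinement via rule selection. In *Proc. AAAI*, 2019.

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5), 1994.

[17] E. Mossel. Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.*, 19, 2010. arXiv:math/0703683.

[18] D. Neider, L. Sabellek, J. Schmidt, F. Vehlken, and T. Zeume. Learning tree pattern transformations. arXiv:2410.07708, 2024.

[19] OpenAI. The Unique Games Theorem. Preprint, `github.com/openai/math`, Sept. 2026.

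[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.
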